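\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cU}{{\cal U}}
\newcommand{\fF}{\mathfrak F}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\begin{document}

\title{Unbalanced Quartic Tensor Models at Infinite Coupling:\\ Large $N$ Universality and the Volume of Uniform States}
\author{Claude}
\date{Autonomous unpublished manuscript}
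\maketitle

\begin{abstract}
We study quartic tensor models of fixed rank $D$ and large size $N$, on the sphere, whose interactions exchange at most $k<D/2$ colors. We prove that every trace invariant has its Gaussian expectation up to a relative error $O(N^{2k-D})$, and we expand the free energy to all orders. Both results are uniform over all couplings in $[0,\infty]$. At infinite coupling the model describes a random $k$-uniform state, which for $D=2k+1$ is absolutely maximally entangled. For large $N$ we determine the dimension of the set of these states and, up to a factor $1+o(1)$, its volume, defined through the probability that a random state is almost $k$-uniform. The proof deforms the contour of the intermediate field and compresses its large eigenvalues by an injective change of variables.
\end{abstract}

\section{Introduction}

A quartic interaction changes the large $N$ spectrum of a random matrix. If the norm is fixed and the coupling is sent to infinity, the matrix becomes a multiple of a unitary one. Random tensors are more rigid: a suitable bound on their cumulants forces a Gaussian limit \cite{Gur}. This bound was established by the loop vertex expansion for the melonic quartic model \cite{Gur2}, and then for arbitrary quartic models by Delepouve, Gurau and Rivasseau \cite{DGR}, at small coupling. Later work treats couplings enhanced by particular powers of $N$ \cite{BDR,Del}, large fixed couplings for matrices \cite{Saz}, and universality order by order in the couplings \cite{Smi}.

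The interactions of \cite{DGR} are the purities of the marginals of the tensor, and the corresponding Gibbs measures on the sphere appear in the theory of entanglement \cite{Fac}. The purities are smallest when the marginals are maximally mixed, which is the defining property of $k$-uniform and absolutely maximally entangled states \cite{Sco,Hel}. Such states are usually built from codes and designs \cite{Sco,GZ}. One may therefore ask: is a quartic tensor model still Gaussian at \emph{infinite} coupling, and how large is the set on which it then lives?

We answer both questions when no interaction splits the colors in two equal halves. For $k\ge2$ the resulting measure violates the cumulant bound of \cite{Gur,DGR}, and it is nevertheless Gaussian at large $N$.

For $k=1$ the constraints form a moment map, and the dimension and the law of the marginals can be computed by geometric methods \cite{BRV,CDKW}. Overlapping marginals have no such structure. The closest analytic result we know is due to Barvinok and Rudelson \cite{BR}. They solve $m$ real quadratic equations in $d$ unknowns by estimating the analogue of our intermediate field integral, under a condition which requires $m\lesssim\sqrt d$. Orthogonal arrays, the classical counterparts of uniform states, are counted by a local central limit theorem in \cite{KLP}. In our setting $m\lesssim\sqrt d$ means $k\le D/4$. Beyond this point the phase of the integrand has diverging variance, and we find that the Gaussian approximation of the volume is wrong by an exponentially large factor. To our knowledge, no formula for the volume was available in this range for $k\ge2$.

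Several ingredients are borrowed. The intermediate field and the counting of faces come from \cite{DGR,BDR,Del}. Small fields are treated by a trivializing flow \cite{Mos,Lus}, solved approximately as in \cite{FG}. The flow is complex, like the contour deformations used against sign problems \cite{ABBW}. The main new step is the bound on the large fields, which at infinite coupling have no Gaussian damping.

Section \ref{sec:model} defines the model and lists the theorems. Sections \ref{sec:field} to \ref{sec:large} estimate the intermediate field integral, and the last two sections draw the consequences.

\section{The model and the main results}\label{sec:model}

\subsection{Generalities}

Fix $D\ge3$ and the set of colors $\cD=\{1,\dots,D\}$. A tensor is a vector $T$ in $\cH=(\mathbb C^N)^{\otimes D}$, a space of dimension $d=N^D$. We write $\mu_G$ for the standard complex Gaussian measure on $\cH$, and $\omega$ for the uniform probability on the sphere $T^*T=d$.

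Let $\cM$ be the real space of Hermitian operators on $\cH$, with scalar product $\la X,Y\ra=\Tr\,XY$. We extend this product \emph{bilinearly} to all operators. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The symbol $\tr$ is reserved for the trace of linear maps on $\cM$ and its subspaces.

Let $\mathsf E_c$ be the average over conjugation by a Haar unitary acting on the color $c$. For $\cC,\cE\subset\cD$ set
\[
\mathsf P_\cC=\prod_{c\notin\cC}\mathsf E_c\;,\qquad
\Pi_\cE=\mathsf P_\cE\prod_{c\in\cE}(1-\mathsf E_c)\;.
\]
Then $\mathsf P_\cC X=N^{|\cC|-D}(\Tr_{\cD\setminus\cC}X)\otimes1$. The $\Pi_\cE$ are mutually orthogonal projectors of ranks $m_\cE=(N^2-1)^{|\cE|}$, and $\mathsf P_\cC=\sum_{\cE\subset\cC}\Pi_\cE$. Since $\|\Pi_\cE X\|\le2^{|\cE|}\|X\|$, we have
\begin{equation}\label{eq:bounded}
\Big\|\sum_\cE a_\cE\Pi_\cE X\Big\|\le3^D\|X\|\qquad\text{if all }|a_\cE|\le1\;.
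\end{equation}

\subsection{Trace invariants and tensor models}

A $D$-tuple $\tau=(\tau_1,\dots,\tau_D)$ of permutations of $n$ elements acts on $\cH^{\otimes n}$, with $\tau_c$ permuting the indices of color $c$. The associated \emph{trace invariant} is $B_\tau(T)=\Tr[\tau\,(TT^*)^{\otimes n}]$. It need not be connected. By Wick's theorem,
\begin{equation}\label{eq:wick}
\mu_G(B_\tau)=\sum_{\pi\in S_n}N^{F(\tau\pi)}\;,
\end{equation}
where $F(\tau\pi)$ is the total number of cycles of $\tau_1\pi,\dots,\tau_D\pi$.

The quartic invariants are $V_\cC(T)=\Tr_\cC[(\Tr_{\cD\setminus\cC}TT^*)^2]=V_{\cD\setminus\cC}(T)$. Let $\cQ$ be a nonempty family of sets with $1\le|\cC|\le D/2$, and let $k$ be the largest of their sizes. We call $\cQ$ \emph{unbalanced} if $k<D/2$. On the sphere, $N^{|\cC|-D}V_\cC-d=\|\mathsf P_\cC(TT^*-1)\|_2^2$. Given couplings $\lambda_\cC\ge0$, which may depend on $N$, the model is the probability measure
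\begin{equation}\label{eq:model}
d\mu\propto e^{-V}d\omega\;,\qquad
V(T)=\frac12\sum_{\cC\in\cQ}\lambda_\cC\big(N^{|\cC|-D}V_\cC-d\big)
=\frac12\sum_{\cE\ne\emptyset}\Lambda_\cE\|\Pi_\cE(TT^*-1)\|_2^2\;,
\end{equation}
where $\Lambda_\cE=\sum_{\cC\in\cQ,\,\cC\supset\cE}\lambda_\cC$. Its normalized partition function is
\[
Z=z_d\prod_{\cE\ne\emptyset}(1+\Lambda_\cE)^{m_\cE/2}\int e^{-V}d\omega\;,\qquad
z_d=\frac{\sqrt{2\pi d}\,(d/e)^d}{d!}=1+O(1/d)\;.
\]
If some couplings are infinite, $\mu$ and $Z$ are defined as limits, whose existence is part of Theorem \ref{th:expansion}.

The measure of \cite{DGR}, conditioned on having squared norm $rN$ and then rescaled, is \eqref{eq:model} with $\lambda_\cC=2\lambda r^2N^{1-|\cC|}$. The enhanced scaling of \cite{BDR,Del} corresponds to $\lambda_\cC$ of order one.

\begin{definition}
A tensor on the sphere is $\cQ$-{\bf uniform} if $\mathsf P_\cC(TT^*)=1$ for all $\cC\in\cQ$. The set of these tensors is denoted $\cU_\cQ$.
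\end{definition}

When $\cQ$ consists of all the sets of size $k$, these are the $k$-uniform states. If moreover $k=\lfloor D/2\rfloor$, they are called absolutely maximally entangled.

\subsection{The effective Gaussian measure}

The spherical constraint amounts to $\Lambda_\emptyset=\infty$. Define
\[
c_\cE=\frac{\Lambda_\cE}{1+\Lambda_\cE}\in[0,1]\;,\qquad
\Gamma=\sum_\cE c_\cE\Pi_\cE\;,\qquad
\alpha=\frac{\tr\,\Gamma}{d}\ge\frac1d\;.
\]
Note that $c_{\cE'}\le c_\cE$ if $\cE'\supset\cE$. Let $\cA\subset\cM$ be the range of $\Gamma$, let $\Pi$ be the orthogonal projector on $\cA$, and let $m=\dim\cA\le2^Dd$. We denote by $\xi$ the centered Gaussian element of $\cA$ with covariance $\Gamma$, and by $\kappa$ the joint cumulants of functions of $\xi$. For $\ell\ge2$, the \emph{$\ell$-loop term} is the finite sum
\begin{equation}\label{eq:loops}
f_\ell=\sum_{v\ge1}\frac1{v!}\sum_{\substack{p_1,\dots,p_v\ge3\\ \sum(p_j-2)=2\ell-2}}
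\frac{(-i)^{p_1+\dots+p_v}}{p_1\cdots p_v}\;\kappa\big(\Tr\,\xi^{p_1},\dots,\Tr\,\xi^{p_v}\big)\;.
\end{equation}

Our standing hypothesis is that, for some fixed $\delta>0$,
\begin{equation}\label{eq:hyp}
\alpha\le2^DN^{-\delta}\;.\tag{H}
\end{equation}
\emph{If $\cQ$ is unbalanced, \eqref{eq:hyp} holds with $\delta=D-2k$ for all couplings in $[0,\infty]$.} Sets of size $D/2$ are allowed if their couplings are at most $N^{-\delta}$, with $\delta\le1$.

We put $\eps=N^{-\delta/2}\ln N$, so that $\alpha=o(\eps^2)$. The estimates $O(\cdot)$ and $o(\cdot)$, and the meaning of ``$N$ large'', depend only on $D$, $\delta$, and the order of expansion or the invariant under consideration. They never depend on the couplings.

\subsection{Summary of the results}

\noindent{\bf The $1/N$ expansion.} The small parameter of the expansion is $\alpha$, whatever the size of the couplings.

\begin{theorem}\label{th:expansion}
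Let the couplings lie in $[0,\infty]$ and satisfy \eqref{eq:hyp}. For large $N$, the limits defining $\mu$ and $Z$ exist and $Z>0$. For every fixed $L\ge1$,
\[
\ln Z=\sum_{\ell=2}^Lf_\ell+O(d\,\alpha^{L+1})\;,\qquad f_\ell=O(d\,\alpha^\ell)\;.
\]
\end{theorem}

\noindent{\bf Universality.}

\begin{theorem}\label{th:univ}
Under the same hypotheses, every trace invariant $B$ satisfies
\[
\mu(B)=\mu_G(B)\,\big(1+O(\alpha)\big)\;.
\]
For unbalanced $\cQ$ the relative error is therefore $O(N^{2k-D})$, uniformly over all couplings in $[0,\infty]$.
\end{theorem}

The restriction $k<D/2$ and the rate are both sharp at infinite coupling. Indeed, if $\cC\in\cQ$ has size $k$, then $V_\cC=dN^{D-k}$ on $\cU_\cQ$, while $\mu_G(V_\cC)=d(N^{D-k}+N^k)$. The cumulant bound of \cite{Gur,DGR} would make the difference $O(dN)$, so that bound fails for $k\ge2$.

The comparison extends to moments of growing order and to overlaps with product vectors.

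\begin{theorem}\label{th:design}
Under the same hypotheses, the following hold for large $N$.
\begin{enumerate}
\item Uniformly in $1\le n\le1/\eps$, as operators on $\cH^{\otimes n}$,
\[
(1-O(n\eps))\;\omega\big((TT^*)^{\otimes n}\big)\le\mu\big((TT^*)^{\otimes n}\big)\le(1+O(n\eps))\;\omega\big((TT^*)^{\otimes n}\big)\;.
\]
\item With $\mu$-probability at least $1-2(1+4D)^{-DN}$, every unit vector $v=v_1\otimes\dots\otimes v_D$ satisfies $|v^*T|^2\le24D\ln(1+4D)\,N$.
\end{enumerate}
\end{theorem}

The first statement says that $\mu$ is an approximate $n$-design in relative error. The second is optimal up to the constant, because every tensor on the sphere has a fiber of squared norm at least $N$. The analogous property of unconstrained states is well known \cite{GFE}. Theorems \ref{th:expansion} to \ref{th:design} are derived in Section \ref{sec:graphs}.

\medskip
\noindent{\bf Volume and dimension.} When all the couplings are infinite, $\Gamma=\Pi$, and $m$ is the sum of the $m_\cE$ over the sets $\cE$ contained in a member of $\cQ$, including the empty set. The \emph{defect} $\Delta(T)=\|\Pi(TT^*-1)\|_2$ vanishes exactly on $\cU_\cQ$. We measure $\cU_\cQ$ by the probability of a small defect. This is its Leray volume, as opposed to its Riemannian volume.

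\begin{theorem}\label{th:volume}
Let $\cQ$ be unbalanced, let all its couplings be infinite, and let $N$ be large.
\begin{enumerate}
\item As $\eta\to0$, the measure $\omega$ conditioned on $\Delta\le\eta$ converges weakly to $\mu$, and
\[
\omega(\Delta\le\eta)\;\sim\;\frac{Z}{z_d}\;\frac{(\eta^2/2)^{(m-1)/2}}{\big(\frac{m-1}2\big)!}\;.
\]
\item Each $f_\ell$ is a Laurent polynomial in $N$ with rational coefficients, and
\[
Z=\big(1+O(1/N)\big)\exp\Big(\sum_{2\le\ell\le D/(D-2k)}f_\ell\Big)\;.
\]
If $\cQ$ has $q$ members of size $k$, and $q'$ ordered pairs of these are disjoint, then
\[
\ln Z=\Big(\frac{q'}4-\frac q6+O(1/N)\Big)N^{4k-D}\;.
\]
\item The real algebraic set $\cU_\cQ$ has dimension exactly $2d-m$. It is a smooth manifold of this dimension near $\mu$-almost every point.
\end{enumerate}
\end{theorem}

The proof occupies Section \ref{sec:infinite}. For the set of all $k$-uniform states, $1\le k<D/2$, we obtain
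\[
\dim\cU_\cQ=2N^D-\sum_{j=0}^k\binom Dj(N^2-1)^j\;,\qquad
\ln Z\sim\frac1{12}\binom Dk\Big[3\binom{D-k}k-2\Big]N^{4k-D}\;.
\]
Treating the constraints as independent standard Gaussian variables would give $Z/z_d=1$. This is asymptotically correct exactly when $k<D/4$. For $D=4$ and $k=1$ we have $Z\to e^{7/3}$, and for absolutely maximally entangled states of five parties $\ln Z\sim\frac{35}6N^3$.

\section{Intermediate field representation}\label{sec:field}

\subsection{The Gaussian field}

Let $\mathsf F_\cC$ be the operator on $\cH\otimes\cH$ which exchanges the indices of colors in $\cC$. For $Y\in\cM$ write $\mathsf J_YX=YX+XY$.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item $\E\,\xi^2=\alpha1$, $\ \tr(\Gamma\mathsf J_Y)=2\alpha\Tr\,Y$ and $\tr(\Pi\mathsf J_Y)=2(m/d)\Tr\,Y$.
\item $(\E\|\xi\|^p)^{1/p}=O(\sqrt{p\alpha})$ uniformly in $p\ge1$. Hence $\mathbb P(\|\xi\|>\eps/2)=O(N^{-A})$ for every $A$.
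\item $\E\,\xi\otimes\xi=\sum_\cC\gamma_\cC N^{|\cC|-D}\mathsf F_\cC$, where $\gamma_\cC=\sum_{\cE\supset\cC}(-1)^{|\cE\setminus\cC|}c_\cE$. Moreover $\gamma_\cC=O(1)$ and $\gamma_\cC N^{2|\cC|-D}=O(\alpha)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:} The operator $\E\xi^2$ commutes with the irreducible action of $U(N)^D$, and its trace is $\tr\,\Gamma$. Thus it equals $\alpha1$, and $\tr(\Gamma\mathsf J_Y)=\E\la\xi,\mathsf J_Y\xi\ra=2\alpha\Tr\,Y$. The same argument applies to $\Pi$.

A standard Gaussian vector in the range of $\mathsf P_\cC$ has the form $\xi_\cC=N^{(|\cC|-D)/2}G_\cC\otimes1$, where $G_\cC$ is a GUE matrix of size $N^{|\cC|}$ with entries of variance one. The usual bound on the norm of a Gaussian matrix gives $(\E\|\xi_\cC\|^p)^{1/p}=O(\sqrt{pN^{2|\cC|-D}})$. We may take $\xi=\sum_\cE\sqrt{c_\cE}\,\Pi_\cE\xi_\cE$ with independent $\xi_\cE$, and $c_\cE N^{2|\cE|-D}=O(\alpha)$. This proves the moment bound. The tail bound is Markov's inequality, with $p$ a small multiple of $\ln^2N$.

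Finally, $\Gamma=\sum_\cC\gamma_\cC\mathsf P_\cC$ and $\E\,\xi_\cC\otimes\xi_\cC=N^{|\cC|-D}\mathsf F_\cC$. The monotonicity of $c_\cE$ gives $|\gamma_\cC|\le2^Dc_\cC$. \qed

\subsection{Compression of the large eigenvalues}

Let $g$ be the odd $C^1$ function with $g'(x)=\min(1,\eps^2/x^2)$. It is the identity on $[-\eps,\eps]$, and $|g|\le2\eps$. For $H\in\cA$ we set, for the rest of the paper,
\[
X=g(H)\;,\qquad Y=H-X\;,\qquad r=\operatorname{rank}Y\;,\qquad K=H-\Gamma Y\;.
\]
Thus $r$ counts the eigenvalues of $H$ outside $[-\eps,\eps]$. The operator $K$ belongs to $\cA$, while $X$ and $Y$ in general do not. With $\Gamma^{-1}$ taken on $\cA$, define the nonnegative quantities
\[
b(H)=\la H,(\Gamma^{-1}-1)H\ra\;,\qquad\theta=\la Y,(1-\Gamma)Y\ra\;.
\]
Expanding the squares gives
\begin{equation}\label{eq:squares}
b(H)+\|X\|_2^2=\la K,\Gamma^{-1}K\ra+\theta\;.
\end{equation}

Let $\mathsf G:\cM\to\cM$ be the derivative of $H\mapsto g(H)$. In an eigenbasis of $H$, with eigenvalues $x_j$, it multiplies the entry $(j,l)$ by the mean of $g'$ between $x_j$ and $x_l$. This mean lies between $g'(x_j)g'(x_l)$ and $1$. If $\chi$ is the projector on the range of $Y$, it follows that
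\begin{equation}\label{eq:schur}
\ln\mathsf G\ge\mathsf J_{\ln g'(H)}\;,\qquad0\le1-\mathsf G\le\mathsf J_\chi\;.
\end{equation}

\begin{lemma}\label{lem:compress}
The map $H\mapsto K$ is an injective $C^1$ map of $\cA$, equal to the identity on $\|H\|\le\eps$, and
\begin{equation}\label{eq:jac}
\ln\det K'(H)\ge2\alpha\,\Tr\ln g'(H)\;.
\end{equation}
If $\alpha\le1/8$, the function $e^{-b(H)/4}\det(1+H^2)^{-1/4}$ is integrable on $\cA$.
\end{lemma}

\noindent{\bf Proof:} The derivative of $\Gamma^{-1}K=(\Gamma^{-1}-1)H+\Pi g(H)$ is positive definite everywhere, so the map is injective. Its Jacobian is $\det K'=\det\mathsf B$, where $\mathsf B=1-\Gamma+\Gamma^{1/2}\mathsf G\Gamma^{1/2}$. For a unit eigenvector $e$ of $\mathsf B$, concavity of the logarithm gives
\[
\ln\la e,\mathsf Be\ra\ge\la\Gamma^{1/2}e,(\ln\mathsf G)\Gamma^{1/2}e\ra\;.
\]
Summing over an eigenbasis, $\ln\det K'\ge\tr(\Gamma\ln\mathsf G)$. Now \eqref{eq:schur} and Lemma \ref{lem:gauss} yield \eqref{eq:jac}.

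Since $g'(x)\ge\eps^2/(1+x^2)$, we have $\det(1+H^2)^{-1/4}\le\eps^{-4\alpha d}\det K'$. By \eqref{eq:squares}, $b(H)\ge\la K,\Gamma^{-1}K\ra-4\eps^2d$. Changing variables from $H$ to $K$ bounds the integral by a Gaussian one. \qed

\subsection{The integral formula}

On the tube $\Omega=\{H\in\cA\otimes\mathbb C:\|\mathrm{Im}\,H\|<1/2\}$ define
\[
R(H)=(1+iH)^{-1}\;,\qquad S(H)=\tfrac12b(H)+\Tr\,\varphi(H)\;,\qquad\varphi(x)=\ln(1+ix)-ix\;.
\]
These functions are holomorphic, and $\|R(H)\|\le(1-\|\mathrm{Im}\,H\|)^{-1}$. Near the origin,
\[
S(H)=\tfrac12\la H,\Gamma^{-1}H\ra+W(H)\;,\qquad W(H)=-\sum_{p\ge3}\frac{(-i)^p}p\Tr\,H^p\;.
\]
Let $[dH]$ be the Lebesgue measure on $\cA$, normalized so that $e^{-\la H,\Gamma^{-1}H\ra/2}[dH]$ is the law of $\xi$.

\begin{lemma}\label{lem:rep}
Let $\alpha\le1/8$. The finite positive measures $\nu=Z\mu$ have a weak limit as the infinite couplings are approached. In all cases, for $J\in\cH$,
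\begin{equation}\label{eq:rep}
\int e^{J^*T+T^*J}d\nu=\int_\cA e^{J^*R(H)J}e^{-S(H)}[dH]\;.
\end{equation}
\end{lemma}

\noindent{\bf Proof:} Replace the infinite $\Lambda_\cE$, including $\Lambda_\emptyset$, by finite positive numbers, and consider
\begin{equation}\label{eq:approx}
\prod_\cE(1+\Lambda_\cE)^{m_\cE/2}\,e^{-\frac12\Lambda_\cE\|\Pi_\cE(TT^*-1)\|_2^2}\;d\mu_G(T)
=\Big(\int_\cA e^{-\frac12b(H)-i\la H,TT^*-1\ra}[dH]\Big)d\mu_G(T)\;.
\end{equation}
The equality is the Fourier transform of a Gaussian, because $c_\cE^{-1}-1=\Lambda_\cE^{-1}$. Integrating over $T$ gives \eqref{eq:rep} for this measure.

Now let the replaced parameters tend to infinity in any manner. The form $b$ is always at least its limit, and $|e^{-S}|=e^{-b/2}\det(1+H^2)^{-1/2}$. Lemma \ref{lem:compress} therefore allows dominated convergence. The Laplace transforms converge for all $J$, so the measures converge weakly and \eqref{eq:rep} holds in the limit. If $\Lambda_\emptyset$ is sent to infinity first, its factor tends to $\sqrt{2\pi}\,\delta_0((T^*T-d)/\sqrt d)$, which turns $\mu_G$ into $z_d\,\omega$. This identifies the limit with $\nu$. \qed

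\medskip
We will see that the total mass $Z$ is not zero. Writing $\la\!\la O\ra\!\ra=Z^{-1}\int Oe^{-S}[dH]$ and differentiating \eqref{eq:rep}, we then get
\begin{equation}\label{eq:moments}
\mu\big((TT^*)^{\otimes n}\big)=\sum_{\pi\in S_n}\pi\,\la\!\la R^{\otimes n}\ra\!\ra\;.
\end{equation}

\section{The small field expansion}\label{sec:small}

To accommodate observables, we add to $S$ a holomorphic function $U$ on $\Omega$ with $|U|\le\eps^2$. All estimates are uniform in $U$. Fix $M\ge3$, let $P$ be the Taylor polynomial of degree $M$ of $W+U$ at the origin, and set
\[
\fF=\sum_{v=1}^M\frac{(-1)^v}{v!}\,\kappa\big(\underbrace{P(\xi),\dots,P(\xi)}_{v}\big)\;.
\]

\begin{lemma}\label{lem:flow}
There is a holomorphic map $w=\Gamma\tilde w$, with $\tilde w$ valued in $\cA\otimes\mathbb C$, defined near the ball $\|H\|\le2\cdot3^D\eps$, with the following properties on that ball. First, $\|\tilde w\|=O(\eps^2)$. Second, $\tilde w'$ has norm $O(\eps)$ as an operator for $\|\cdot\|_2$. Third,
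\begin{equation}\label{eq:trivial}
(S+U)\big(H+w(H)\big)-\ln\det\big(1+w'(H)\big)=\tfrac12\la H,\Gamma^{-1}H\ra-\fF+O(d\eps^M)\;.
\end{equation}
\end{lemma}

\noindent{\bf Proof:} \emph{Polynomial estimates.} All polynomials below have degree bounded in terms of $M$, and gradients are taken in $\cA\otimes\mathbb C$. Say that $F$ has \emph{order} $j$ if $\|\nabla F(H)\|=O(\eps^j)$ for all complex $H$ with $\|H\|\le\eps$. Cauchy's estimate, applied to the homogeneous components, then gives
\[
\|\nabla F(H)\|=O(\eps^j)\,(1+\|H\|/\eps)^{\deg F}\qquad\text{for all }H\;.
\]
By Cauchy's estimate again, for $\|H\|=O(\eps)$ the Hessian $F''(H)$ has norm $O(\eps^{j-1})$ as an operator for $\|\cdot\|$. The same bound holds for $\|\cdot\|_2$. Indeed $F''$ is symmetric, so its Hilbert--Schmidt adjoint is its complex conjugate $\overline{F''}$, which has the same norm for $\|\cdot\|$. The spectral radius of $\overline{F''}F''$ is thus $O(\eps^{2j-2})$.

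The polynomial $P$ has order $2$. For the terms of $W$ this follows from $\nabla\Tr H^p=p\,\Pi H^{p-1}$ and \eqref{eq:bounded}. The homogeneous components of $U$ obey $|U_p(H)|\le\eps^2(2\|H\|)^p$, so $\|\nabla U_p\|\le\|\nabla U_p\|_2=O(\eps^2)$ for $\|H\|\le1$. Also $W+U-P=O(d\eps^M)$ for $\|H\|=O(\eps)$.

Let $\cN F=\la H,\nabla F\ra-\tr(\Gamma F'')$ be the Ornstein--Uhlenbeck operator. Let $\cN^{-1}F$ be the centered polynomial whose image by $\cN$ is $F-\E F(\xi)$. Mehler's formula reads
\[
\nabla\cN^{-1}F(H)=\int_0^\infty e^{-s}\,\E\,\nabla F\big(e^{-s}H+\sqrt{1-e^{-2s}}\,\xi\big)\,ds\;.
\]
By Lemma \ref{lem:gauss}, $\cN^{-1}$ therefore preserves the order. Put $\cT F=\la\nabla P,\Gamma\nabla\cN^{-1}F\ra$. Its gradient is $P''\Gamma\nabla\cN^{-1}F+(\cN^{-1}F)''\Gamma\nabla P$. Hence, if $F$ has order $j$, then $\cT F$ has order $j+1$, and $|\cT F|=O(d\eps^{j+2})$ for $\|H\|=O(\eps)$.

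\emph{The flow.} For $0\le t\le1$, the polynomial $F_t=\cN^{-1}\sum_{j=0}^{M-1}(-t\cT)^jP$ has order $2$ and satisfies
\begin{equation}\label{eq:cohom}
\cN F_t+t\la\nabla P,\Gamma\nabla F_t\ra=P-a(t)-(-t\cT)^MP\;,\qquad a(t)=\sum_{j=0}^{M-1}(-t)^j\,\E\,\cT^jP(\xi)\;.
\end{equation}
Multiply by $e^{-tP}$, viewed as a formal power series in $t$, and take the Gaussian expectation. The left side vanishes by integration by parts. Thus $a(t)=\E[Pe^{-tP}]/\E[e^{-tP}]$ modulo $t^M$, which means that $\int_0^1a(t)\,dt=-\fF$.

Solve $\dot\Psi_t=-\Gamma\nabla F_t(\Psi_t)$ with $\Psi_0(H)=H$. The velocity is $O(\eps^2)$, so the solution exists up to $t=1$ and stays in a ball of radius $O(\eps)$. Put $\tilde w=-\int_0^1\nabla F_t(\Psi_t)\,dt$, so that $\Psi_1(H)=H+\Gamma\tilde w(H)$. The bounds on $\tilde w$ and $\tilde w'$ follow from the order of $F_t$ and Gronwall's lemma. By \eqref{eq:cohom},
\[
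\frac d{dt}\Big[\tfrac12\la\Psi_t,\Gamma^{-1}\Psi_t\ra+tP(\Psi_t)-\ln\det\Psi_t'\Big]
=a(t)+(-t\cT)^MP(\Psi_t)=a(t)+O(d\eps^M)\;.
\]
Integrating over $t$ proves \eqref{eq:trivial}. \qed

\section{The large field bound}\label{sec:large}

\subsection{Operators of low rank}

The operator $Y$ has rank $r$, but its projections $\Pi_\cE Y$ can have much larger rank. In trace norm they still behave as if their rank were $O(r)$.

\begin{lemma}\label{lem:rank}
$\|(1-\Gamma)Y\|_1+\|(1-\Pi)Y\|_1=O(\sqrt{r\theta})$.
\end{lemma}

\noindent{\bf Proof:} Both norms are at most $\sum_\cE(1-c_\cE)\|\Pi_\cE Y\|_1$. Fix $\cE$ and let
\[
\Pi^+=\prod_{c\in\cE}(1-\mathsf E_c)=\sum_{\cE'\supset\cE}\Pi_{\cE'}\;,\qquad
\mathsf D_u=\prod_{c\in\cE}(1-\mathrm{Ad}\,u_c)\;,
\]
where $u_c$ is a unitary acting on the color $c$. The operator $\mathsf D_uY$ is a signed sum of at most $2^D$ conjugates of $Y$, so its rank is at most $2^Dr$. Since $\mathsf D_u=\mathsf D_u\Pi^+$, we also have $\|\mathsf D_uY\|_2\le2^D\|\Pi^+Y\|_2$. Hence $\|\mathsf D_uY\|_1\le2^{3D/2}\sqrt r\,\|\Pi^+Y\|_2$.

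The average of $\mathsf D_u$ over independent Haar unitaries is $\Pi^+$. Moreover $\Pi_\cE=\mathsf P_\cE\Pi^+$, and $\mathsf P_\cE$ contracts the trace norm. So $\|\Pi_\cE Y\|_1$ obeys the same bound. Finally $(1-c_\cE)^2\|\Pi^+Y\|_2^2\le\theta$, because $1-c_\cE\le1-c_{\cE'}$ for $\cE'\supset\cE$. \qed

\subsection{The deformed contour}

For every $H\in\cA$, the operator $H_0=\Pi X$ lies in the ball of Lemma \ref{lem:flow}. We use the contour
\[
\widehat H=H+w(H_0)\;,\qquad H\in\cA\;,
\]
on which the integrand becomes
\[
I(H)=e^{-(S+U)(\widehat H)}\det\big(1+w'(H_0)\Pi\mathsf G\big)\;,
\]
the determinant being taken on $\cA\otimes\mathbb C$. For every bounded holomorphic $O$ on $\Omega$,
\begin{equation}\label{eq:stokes}
\int_\cA O(H)\,e^{-(S+U)(H)}[dH]=\int_\cA O(\widehat H)\,I(H)\,[dH]\;.
\end{equation}
To see this, apply Stokes' theorem to the homotopy $H+sw(H_0)$, $0\le s\le1$, over a large Euclidean ball. The shift and its derivative are bounded. At fixed $N$ and couplings, the integrand along the homotopy is therefore bounded by a multiple of $e^{-b(H)/4}\det(1+H^2)^{-1/2}$. This function is integrable by Lemma \ref{lem:compress}, so the boundary terms tend to zero along a sequence of radii.

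\begin{proposition}\label{prop:main}
Fix $A>0$, and then $M$ large enough that $d\eps^M=O(N^{-A})$. Then
\begin{align}
e^{-\fF}I(H)&=e^{-\frac12\la H,\Gamma^{-1}H\ra}\big(1+O(N^{-A})\big)\qquad\text{for }\|H\|\le\eps\;,\label{eq:small}\\
\int_{\|H\|>\eps}\big|e^{-\fF}I(H)\big|\,[dH]&=O(N^{-A})\;.\label{eq:large}
\end{align}
Consequently $\int_\cA e^{-S-U}[dH]=e^{\fF}\big(1+O(N^{-A})\big)$.
\end{proposition}

\noindent{\bf Proof:} If $\|H\|\le\eps$ then $H_0=H$ and $\mathsf G=1$, so \eqref{eq:small} is Lemma \ref{lem:flow}. The last assertion follows from \eqref{eq:stokes}--\eqref{eq:large} and Lemma \ref{lem:gauss}. It remains to prove \eqref{eq:large}.

Write $w=w(H_0)$, and set
\[
\beta=\tfrac12\Tr\ln\frac{1+H^2}{1+X^2}\ge0\;,\qquad\Xi=\eps^2r+\theta+\beta\;.
\]
We compare $I(H)$ with the identity \eqref{eq:trivial} at the point $H_0$, and show that every error is $o(\Xi)$, uniformly in $H$. Let $\sum'$ denote a sum over the eigenvalues $x$ of $H$ with $|x|>\eps$. We will use
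\begin{equation}\label{eq:two}
{\sum}'\ln(1+x^2)\le2\beta+4\eps^2r\le4\,\Xi\;,\qquad\eps^2\sqrt{r\theta}\le\eps\,\Xi\;.
\end{equation}

\emph{From $H$ to $X$.} Factor $\det(1+iH+iw)=\det(1+iH)\det(1+iR(H)w)$, and likewise for $X$. The logarithms of the two second factors differ by at most
\[
2\|w\|\,\|R(H)-R(X)\|_1=O(\eps^2){\sum}'\min(1,|x|)=O(\eps){\sum}'\ln(1+x^2)\;.
\]
Since $\Tr\,H$ and $\Tr\,X$ are real,
\[
\mathrm{Re}\,\Tr\,\varphi(H+w)=\mathrm{Re}\,\Tr\,\varphi(X+w)+\beta+o(\Xi)\;.
\]

\emph{From $X$ to $H_0$.} On the segment joining $X$ to $H_0$, the gradient of $X_1\mapsto\Tr\,\varphi(X_1+w)-\frac12\Tr X_1^2$ has operator norm $O(\eps^2)$. As $X-H_0=-(1-\Pi)Y$, Lemma \ref{lem:rank} and \eqref{eq:two} give
\[
\Tr\,\varphi(X+w)-\tfrac12\|X\|_2^2=\Tr\,\varphi(H_0+w)-\tfrac12\|H_0\|_2^2+o(\Xi)\;.
\]

\emph{The quadratic term.} We have $H-H_0=\Pi Y$ and $w=\Gamma\tilde w$. By Lemma \ref{lem:rank} again,
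\[
\big[b(H+w)-b(H)\big]-\big[b(H_0+w)-b(H_0)\big]=2\la(1-\Gamma)Y,\tilde w\ra=o(\Xi)\;.
\]
Combining these three relations with \eqref{eq:squares}, we obtain
\begin{equation}\label{eq:action}
\mathrm{Re}\,S(\widehat H)=\mathrm{Re}\,S(H_0+w)-\tfrac12\la H_0,\Gamma^{-1}H_0\ra+\tfrac12\la K,\Gamma^{-1}K\ra+\tfrac12\theta+\beta+o(\Xi)\;.
\end{equation}

\emph{The Jacobian of the contour.} Let $\Theta=\Pi(1-\mathsf G)\Pi\ge0$. By \eqref{eq:schur} and Lemma \ref{lem:gauss}, $\tr(\Gamma^2\Theta)\le\tr(\Gamma\Theta)\le2\alpha r$ and $\tr\,\Theta=O(r)$. By Lemma \ref{lem:flow}, $(1+w')^{-1}w'=\Gamma\mathsf M$, where $\mathsf M=\tilde w'(1+w')^{-1}$ has norm $O(\eps)$ for $\|\cdot\|_2$. The modulus of a determinant $\det(1+\mathsf A)$ is at most the exponential of the trace norm of $\mathsf A$. Therefore
\begin{equation}\label{eq:jac2}
\left|\frac{\det(1+w'\Pi\mathsf G)}{\det(1+w')}\right|
=\big|\det(1-\Theta^{1/2}\Gamma\mathsf M\Theta^{1/2})\big|\le e^{O(\eps\sqrt\alpha\,r)}=e^{o(\Xi)}\;.
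\end{equation}

\emph{The Jacobian of the compression.} Bernoulli's inequality gives $\ln(x^2/\eps^2)\le\eps^{-2}\ln(1+x^2)$. By \eqref{eq:jac} and \eqref{eq:two},
\begin{equation}\label{eq:jac3}
-\ln\det K'(H)\le2\alpha{\sum}'\ln(x^2/\eps^2)\le8\alpha\eps^{-2}\,\Xi=o(\Xi)\;.
\end{equation}

\emph{Integration.} Insert \eqref{eq:action}--\eqref{eq:jac3} in the definition of $I$, and use \eqref{eq:trivial} at $H_0$ together with $|U|\le\eps^2$. This yields
\[
|e^{-\fF}I(H)|\le2\det K'(H)\,\exp\Big[-\tfrac12\la K,\Gamma^{-1}K\ra-\tfrac12\theta-\beta+o(\Xi)\Big]\;.
\]
Let $\rho$ be the Hilbert--Schmidt distance to the set of Hermitian operators of norm at most $\eps/2$. The operator $X$ has $r$ eigenvalues of modulus larger than $\eps$, so $\rho(X)^2\ge\eps^2r/4$. Also $\|K-X\|_2^2=\|(1-\Gamma)Y\|_2^2\le\theta$. Thus $\eps^2r\le8\rho(K)^2+8\theta$, and for large $N$ the exponent is at most $-\frac12\la K,\Gamma^{-1}K\ra+\frac18\rho(K)^2$.

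The map $H\mapsto K$ is injective and fixes every point with $\|H\|\le\eps$. It therefore sends $\{\|H\|>\eps\}$ into $\{\|K\|>\eps\}$. Changing variables, the integral in \eqref{eq:large} is at most
\[
2\,\E\big[e^{\rho(\xi)^2/8}\,1_{\|\xi\|>\eps}\big]\le2\,\big(\E\,e^{\rho(\xi)^2/4}\big)^{1/2}\,\mathbb P(\|\xi\|>\eps)^{1/2}\;.
\]
The function $\rho$ is $1$-Lipschitz, $\rho(\xi)$ vanishes with probability at least $1/2$, and $\Gamma\le1$. Gaussian concentration gives $\mathbb P(\rho(\xi)>u)\le e^{-u^2/2}$, so $\E\,e^{\rho(\xi)^2/4}\le2$. Lemma \ref{lem:gauss} concludes the proof. \qed

\section{The $1/N$ expansion and universality}\label{sec:graphs}

\subsection{Bounds on the graphs}

By Wick's theorem and Lemma \ref{lem:gauss}, a joint cumulant of traces $\Tr\,\xi^p$ is a finite sum over connected graphs whose edges carry sets $\cC$. An edge has weight $\gamma_\cC N^{|\cC|-D}$. Every \emph{face}, that is every closed strand of one color, has weight $N$. We also allow one root vertex of the form $\Tr[\tau\pi\,(\xi^{p_1}\otimes\dots\otimes\xi^{p_n})]$.

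Build the graph one edge at a time. Initially an ordinary vertex has $D$ faces, and the root has $F_0=F(\tau\pi)$ faces. If there is no root, we choose an ordinary vertex as root and put $F_0=D$. An edge $\cC$ exchanges two strands of each color in $\cC$. It changes the number of faces of each such color by $\pm1$, and by $-1$ if it joins two different components.

Insert first the edges of a spanning tree. Each of them, with the vertex it attaches, contributes $\gamma_\cC N^{|\cC|-D}N^{D-|\cC|}=O(1)$. Each further edge contributes at most $|\gamma_\cC|N^{2|\cC|-D}=O(\alpha)$. A connected graph with $\ell$ independent cycles therefore has amplitude
\begin{equation}\label{eq:power}
O\big(N^{F_0}\alpha^\ell\big)\;.
\end{equation}

\subsection{The free energy}

Take $U=0$. Proposition \ref{prop:main} shows that $Z\ne0$. By Lemma \ref{lem:rep}, $Z$ is then positive and $\mu=\nu/Z$ is well defined.

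The graphs in $f_\ell$ have $\ell$ independent cycles, so $f_\ell=O(d\alpha^\ell)$. If $M\ge2L$, the finite sum $\fF$ consists of $f_2,\dots,f_L$ and of graphs with more than $L$ cycles. Choose $A=DL$, so that $N^{-A}\le d\alpha^{L+1}$. This proves Theorem \ref{th:expansion}.

\subsection{Trace invariants}

By \eqref{eq:moments}, $\mu(B_\tau)=\sum_\pi\la\!\la O_\pi\ra\!\ra$, where $O_\pi(H)=\Tr[\tau\pi\,R(H)^{\otimes n}]$ is bounded by $(2d)^n$ on $\Omega$. Apply Proposition \ref{prop:main} to $U=sO_\pi$, for complex $|s|\le s_0=\eps^2(2d)^{-n}$. The function $e^{-\fF}\int e^{-S-sO_\pi}[dH]$ is holomorphic in $s$ and equals $1+O(N^{-A})$. Cauchy's estimate for its derivative at $s=0$ gives
\[
\la\!\la O_\pi\ra\!\ra=\sum_{v=0}^{M-1}\frac{(-1)^v}{v!}\,\kappa\big(O_\pi^{(M)},\underbrace{W^{(M)},\dots,W^{(M)}}_v\big)+O(N^{-A}/s_0)\;,
\]
where the superscript denotes the Taylor polynomial of degree $M$. For $A$ large enough the error is $O(\alpha)$.

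The graph with no edge contributes $N^{F(\tau\pi)}$. No other graph is a tree, because every vertex except the root has degree at least three. By \eqref{eq:power}, $\la\!\la O_\pi\ra\!\ra=N^{F(\tau\pi)}(1+O(\alpha))$. Summing over $\pi$ and comparing with \eqref{eq:wick} proves Theorem \ref{th:univ}.

\subsection{Designs and product vectors}

Take $U=0$ and $A=D$. By \eqref{eq:stokes} and Proposition \ref{prop:main}, $\la\!\la O\ra\!\ra$ is the integral of $O(\widehat H)$ against a complex measure of mass one. This measure has total variation at most $2$, of which $O(1/d)$ is carried by $\|H\|>\eps$. We have $\|R(\widehat H)\|\le1+O(\eps^2)$ everywhere, and $\|R(\widehat H)-1\|=O(\eps)$ for $\|H\|\le\eps$. Hence $\|\la\!\la R^{\otimes n}\ra\!\ra-1\|=O(n\eps)$ for $n\le1/\eps$. On the other hand,
\[
\omega\big((TT^*)^{\otimes n}\big)=\frac{d^n}{d(d+1)\cdots(d+n-1)}\sum_\pi\pi\;,
\]
and the prefactor is $1+O(n^2/d)=1+O(n\eps)$. Both moment operators are Hermitian and supported on the symmetric subspace, where $\sum_\pi\pi=n!$. Thus \eqref{eq:moments} gives the first part of Theorem \ref{th:design}.

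For the second part, the same complex measure and \eqref{eq:rep} give $\mu(e^{2\mathrm{Re}\,J^*T})\le2e^{2J^*J}$ for all $J$. So $\mu(\mathrm{Re}\,v^*T\ge u)\le2e^{-u^2/2}$ for a unit vector $v$ and $u\ge0$. The unit sphere of $\mathbb C^N$ has a $1/(2D)$-net with at most $(1+4D)^{2N}$ points. The maximum of $|v^*T|$ over unit product vectors is at most twice the maximum of $\mathrm{Re}\,v^*T$ over products of net points. A union bound with $u^2=6DN\ln(1+4D)$ completes the proof.

\section{Infinite coupling}\label{sec:infinite}

We now prove Theorem \ref{th:volume}. Here $\Gamma=\Pi$, $b=0$ and $\alpha=m/d$.

\subsection{The volume}

In \eqref{eq:approx}, send $\Lambda_\emptyset$ to infinity and give the other nonzero parameters a common value $\Lambda$. By the proof of Lemma \ref{lem:rep}, every positive continuous function $h$ on the sphere satisfies
\[
\lim_{\Lambda\to\infty}z_d\,\Lambda^{(m-1)/2}\int h\,e^{-\Lambda\Delta^2/2}\,d\omega=Z\,\mu(h)\;.
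\]
Karamata's theorem \cite[XIII.5]{Fel} states that if a positive measure on $[0,\infty)$ has a Laplace transform asymptotic to $a\Lambda^{-p}$ as $\Lambda\to\infty$, then its mass on $[0,u]$ is asymptotic to $au^p/p!$ as $u\to0$. Apply it to the image of $h\,d\omega$ under $\Delta^2/2$. The case $h=1$ is the volume formula, and the ratio of the two cases gives the convergence of the conditioned measures. In particular $\mu$ is supported on $\cU_\cQ$.

\subsection{The two-loop term}

The $\gamma_\cC$ are now integers independent of $N$, so each $f_\ell$ is a Laurent polynomial with rational coefficients. Since $d\alpha^\ell=O(N^{D-\ell(D-2k)})$, Theorem \ref{th:expansion} gives the formula for $Z$. It also gives $\ln Z=f_2+O(N^{4k-D-1})$, where
\[
f_2=\tfrac14\,\E\,\Tr\,\xi^4-\tfrac1{18}\,\E\,(\Tr\,\xi^3)^2\;.
\]
For $|\cC|=k$, the coefficient $\gamma_\cC$ is $1$ if $\cC\in\cQ$ and $0$ otherwise. It vanishes for larger sets.

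The two non-crossing pairings of $\Tr\,\xi^4$ contribute $2\alpha^2d$. The crossing one contributes
\[
\sum_{\cC,\cC'}\gamma_\cC\gamma_{\cC'}\,N^{|\cC|+|\cC'|-D+|\cC\triangle\cC'|}=\big(q'+O(1/N)\big)N^{4k-D}\;.
\]

Among the fifteen pairings of $(\Tr\,\xi^3)^2$, nine have a self-contraction at each vertex, and together they contribute $9\alpha^2d$. In the other six, three edges $\cC_1,\cC_2,\cC_3$ join the two vertices. Let $n_j$ be the number of colors which belong to exactly $j$ of these sets. The three planar pairings have $2D-n_1+n_3$ faces, and the three others have $2D-n_1-n_3$. The corresponding power of $N$ is $\sum_j|\cC_j|-D-n_1\pm n_3$. It reaches $4k-D$ only for a planar pairing with $\cC_1=\cC_2=\cC_3$ of size $k$. These six pairings thus contribute $(3q+O(1/N))N^{4k-D}$.

The terms in $\alpha^2d$ cancel, which leaves $f_2=(q'/4-q/6+O(1/N))N^{4k-D}$.

\subsection{The dimension}

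Suppose that $\dim\cU_\cQ>2d-m$. Then $\cU_\cQ$ contains a smooth submanifold of codimension at most $m-2$ in the sphere. Since $\Delta$ is Lipschitz there, $\omega(\Delta\le\eta)$ is bounded below by a positive multiple of $\eta^{m-2}$ for small $\eta$. This contradicts the volume formula.

For the lower bound, call $T$ \emph{regular} if the differential of $T\mapsto\Pi(TT^*-1)\in\cA$ is onto at $T$. Its adjoint is $H\mapsto2HT$. So $T$ is regular exactly when
\[
\Upsilon(T)=\int_\cA e^{-T^*H_1^2T}\,[dH_1]
\]
is finite. Integrate $e^{-T^*H_1^2T}$ against \eqref{eq:approx}, take absolute values and pass to the limit. Integrating then over $H_1$ gives
\[
Z\,\mu(\Upsilon)\le\int_\cA\int_\cA\big|\det(1+H_1^2+iH)\big|^{-1}[dH]\,[dH_1]\;.
\]
For a positive definite $Q$ we have $|\det(Q+iH)|\ge\det Q$. Moreover $|\det(Q+iH)|$ increases with $Q$, since the gradient of its logarithm is the Hermitian part of $(Q+iH)^{-1}$, which is positive. The geometric mean of the two resulting bounds is
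\[
\big|\det(1+H_1^2+iH)\big|\ge\det(1+H_1^2)^{1/2}\det(1+H^2)^{1/4}\;.
\]
By Lemma \ref{lem:compress}, $\mu(\Upsilon)$ is finite. Hence $\mu$-almost every tensor is a regular point of $\cU_\cQ$. Near such a point, $\cU_\cQ$ is a manifold of dimension $2d-m$ by the implicit function theorem. This completes the proof of Theorem \ref{th:volume}. \qed

\end{document}
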